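# How Many Emergencies Does a Long-Term Investor Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the long- and short-term portfolio game of Uziel and El-Yaniv, an investor trades every $d$ days and may declare an emergency in order to trade in between. Their strategy competes with the best $k$ emergencies in hindsight, but may itself trade on all $T$ days. We ask how many emergencies the learner needs, and determine the answer up to constant factors. Expected regret $R$ takes $\Theta\big(k\ln(T/R)\ln(\min\{kd,T\}/R)\big)$ emergencies, for every nontrivial $R$ down to the logarithmic level. A deterministic learner needs $\Theta(kT/R)$. In the classical game without a calendar, it follows that $\Theta(k\ln^2(T/k))$ trading days are necessary and sufficient for logarithmic regret against all strategies that trade $k$ times.

## 1 Introduction

In online portfolio selection (Cover, 1991), a learner repeatedly divides its wealth among stocks and is compared with a strategy chosen in hindsight. One way to cope with transaction costs is *dilution*, that is, trading on few days. Uziel and El-Yaniv (2020) built a game around this idea. Long-term experts propose portfolios every $d$ days, and a short-term expert can overrule them in an emergency. The benchmark is the best *transition path*, which uses this option $k$ times. Their algorithm, LSPE, competes with it by spreading wealth over all paths.

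Every path with few emergencies is diluted, but the mixture is not. On each day some path declares an emergency, so in general LSPE trades daily. This raises a question: **how many emergencies must the learner declare in order to compete with $k$ emergencies chosen in hindsight?**

The obvious remedy is to allow emergencies only every $r$ days. This takes $T/r$ of them and adds $O(kr)$ to the regret. We show that no deterministic learner does better, and neither does any learner that draws its trading days in advance.

A learner that both randomizes and reacts to prices does exponentially better. Suppose, for example, that $k\le\sqrt T$, that $\ln^2T\le d\le T/k$, and that there are polynomially many experts. The optimal regret is then of order $k\ln T$. Attaining this order takes $\Theta(T/\ln T)$ emergencies deterministically, and only $\Theta(k\ln T\ln d)$ with randomization.

The reason is that an adversary can exhaust the learner's budget only by raising false alarms, and a false alarm is a real price movement. A learner that enters at a random level profits from it, and the profit pays for reacting more slowly later. Our strategy, the Sparse Emergency Portfolio Ensemble (SEPE), implements this idea with no loss of logarithmic factors.

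## 2 Online Portfolio Selection

There are $n\ge2$ stocks and $T$ days, numbered $0,\dots,T-1$. Each day the investor may trade, after which its holding in each stock is multiplied by that stock's relative price. Relative prices lie in $[e^{-\sigma},e^{\sigma}]$ for a fixed $\sigma>0$. Any bounds $0<c_1<c_2$ reduce to this case by a common rescaling. Every strategy starts with one dollar in stock 1, and short sales are not allowed.

Prices and expert advice are fixed before the game, independently of the learner's random choices.

### 2.1 Introducing Transaction Costs

Each dollar bought or sold costs $\gamma/2$, where $0\le\gamma<1$. Thus a vector of dollar holdings $\mathbf v\ge0$ can be traded for $\mathbf v'\ge0$ if
$$\|\mathbf v'\|_1+\tfrac\gamma2\|\mathbf v'-\mathbf v\|_1\le\|\mathbf v\|_1 .$$
To *rebalance* to a portfolio $\mathbf b$ is to trade for the largest affordable multiple of $\mathbf b$. Put $\kappa\triangleq-\ln(1-\gamma)$. We use two consequences of the triangle inequality.

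* **(F1)** Rebalancing lowers log-wealth by an amount between $0$ and $\kappa$.
* **(F2)** Allowed trades can be added and composed. Hence wealth can be split into separately managed accounts, as in Blum and Kalai (1999), and all trades of one day can be merged into one.

Throughout, implicit constants depend only on $\sigma$ and $\gamma$.

*Remark.* The product formula of Uziel and El-Yaniv agrees with this exact accounting to first order in $\gamma$, but does not satisfy (F2) exactly. Our lower bounds use only (F1), so they hold under both conventions. Our upper bounds are stated for the exact accounting.

## 3 Related Work and Contributions

Singer (1997) obtained logarithmic regret against sequences of stocks with $k$ switches. Kozat and Singer (2011) competed with portfolios rebalanced on days chosen in hindsight. Like LSPE, these algorithms average over all schedules and do not limit their own trading days.

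Fung (2017) does limit the learner. He studies deterministic all-in trading of one stock, with the same number of trades allowed online and offline. Under bounded daily returns, the optimal competitive ratio is exponential in $T$, so the regret is linear. He lists randomization and the splitting of wealth as open directions.

For a learner that follows one expert at a time and switches $S\le\sqrt T$ times, the minimax regret is $\tilde\Theta(T/S)$ (Altschuler and Talwar, 2018). An investor escapes this bound because a basket of experts earns almost the return of its best member, with no trading between members. Bhaskara et al. (2023) showed that receiving the better of two rewards gives horizon-free regret, when the pair may change in every round.

The closest work in technique is Asi et al. (2026). They obtain regret $\tilde O(\sqrt T)$ while using polylogarithmically many *distinct* experts, among which they switch polynomially often. The overall plan of SEPE appears in their paper: join a rising expert at a random level, collect a gain, and use the accumulated lead to double the scale of a soft maximum. Their upper and lower bounds differ by polylogarithmic factors, and their lower bound does not grow with the horizon for a fixed number of experts.

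We also use fixed-share weights (Herbster and Warmuth, 1998), the grouping of paths by last switching time (Willems, 1996; Uziel and El-Yaniv, 2020), and perturbed leaders (Kalai and Vempala, 2005). Random price thresholds go back at least to El-Yaniv et al. (2001).

Our contribution is the tight tradeoff between regret and the number of trading days, down to logarithmic regret and with commissions paid. The upper bound rests on a clock that measures the total length swept by the experts' weights. Each tick yields a fixed gain for an expected constant number of trades. The lower bound shows that both logarithms in the answer are necessary.

## 4 Competing with Few Emergencies

**The framework** Multiples of $d$ are *calendar days*. On a calendar day $t$, the $l$ long-term experts propose portfolios $\mathbf b^L_{1,t},\dots,\mathbf b^L_{l,t}$. On any other day, the short-term expert proposes $\mathbf b^S_t$. An *emergency* of a strategy is a non-calendar day on which it trades.

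A *transition path* selects at most $k$ non-calendar days, and on each of them rebalances to $\mathbf b^S_t$. These days cut the game into investing periods. In each period the path follows one long-term expert of its choice on the calendar days. It makes no other trades.

The learner sees the current proposals and may trade to any portfolio. Its regret is the final log-wealth of the best path minus its own. Let $K_{\rm rand}(R)$ be the least $K$ for which some learner has expected regret at most $R$ on every input and never declares more than $K$ emergencies. Define $K_{\rm det}(R)$ likewise for deterministic learners, and put
$$D\triangleq\min\{d,\,T/k\}.$$

**Theorem 1.** *There are constants $C,c>0$ such that, for all $n\ge2$, $l\ge1$, $2\le k\le T$ and*
$$Ck\ln(elT/k)\le R\le ckD,$$
*we have*
$$K_{\rm rand}(R)=\Theta\Big(k\,\ln\frac TR\,\ln\frac{kD}R\Big),\qquad K_{\rm det}(R)=\Theta\Big(\frac{kT}R\Big).$$

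Both ends of the range are natural. Regret $O(kD+k\ln(elT/k))$ needs no emergencies (Lemma 2). Whenever the range is nonempty, regret $\Omega(k\ln(T/k))$ is unavoidable even with daily trading (Theorem 3).

**Corollary 1.** *Consider the game with no experts and no calendar, whose benchmark is the best strategy that trades on at most $k$ days, $2\le k\le T$. For suitable constants and $Ck\ln(enT/k)\le R\le cT$, expected regret $R$ takes $\Theta(k\ln^2(T/R))$ trading days. Deterministic learners need $\Theta(kT/R)$.*

*Proof.* Take $d=T$ and $l=1$, and let all proposals be the uniform portfolio. Between trades, the uniform portfolio earns at least $1/n$ of the return of any other. So the path with the same trading days as the benchmark trails it by at most $(k+1)(\ln n+\kappa)\le R/2$. Apply Theorem 1 with $R/2$. For the lower bounds, the paths used in Section 5 trade on at most $k$ days. ∎

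In this range, therefore, $K$ trading days give regret $Te^{-\Theta(\sqrt{K/k})}$ with randomization and $\Theta(kT/K)$ without it.

**The algorithm** Fix an integer $1\le r\le D$. SEPE declares emergencies only on multiples of $r$. Table 1 lists its parameters, whose constants are not optimized.

Table 1: Notations

| Symbol | Value | Role |
|---|---|---|
| $N$ | $\lceil T/r\rceil$ | number of steps |
| $H$ | $k\ln(eN/k)$ | complexity of the benchmark |
| $\rho$ | $r(2\sigma+\kappa+1)$ | spread of returns in a step |
| $q$ | $\lceil N/k\rceil$ | maximal length of a round |
| $\theta$ | $1/(40q)$ | relative weight of a new fund |
| $\eta_j$ | $2^{-j}/(80000\rho)$ | learning rate in phase $j$ |
| $Q$ | $\lceil3600H\rceil$ | full rounds per phase |
| $J$ | $\lceil\log_2(2+kD/(rH))\rceil$ | number of phases |

Since $k\le N$, we have $H\ge k$ and $H\ge\ln N$. For $m<N$, *time $m$* is the moment on day $mr$ just after the experts have traded. Time $N$ is the end of the game. *Step $m$* runs from time $m-1$ to time $m$.

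*Funds.* The *elementary strategy* $(\tau,i)$ buys $\mathbf b^S_\tau$ on day $\tau$, or $\mathbf b^L_{i,\tau}$ if $\tau$ is a calendar day. It follows expert $i$ on all later calendar days. *Fund $a$* is born at time $a$. It divides its capital equally, once and for all, among the at most $rl$ elementary strategies with $(a-1)r<\tau\le ar$. After its birth, a fund trades only on calendar days.

Let $g_m(a)$ be the log-return of fund $a<m$ in step $m$, net of commissions. In one step, the log-returns of all funds, elementary strategies and paths lie in $[-r(\sigma+\kappa),r\sigma]$. Any two therefore differ by at most $\rho$.

*Weights.* A phase with rate $\eta$ that starts at time $m_*$ sets $w_{m_*}(a)=1$ for all $a\le m_*$. It then updates
$$w_m(a)=w_{m-1}(a)e^{\eta g_m(a)}\quad(a<m),\qquad w_m(m)=\theta\sum_{a<m}w_m(a).$$
Unborn funds have weight zero, and fund $N$ is a dummy that is never held. Define
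$$W_m\triangleq\sum_aw_m(a),\qquad p_m(a)\triangleq\frac{w_m(a)}{W_m},\qquad\phi_m\triangleq\ln\sum_{a<m}p_{m-1}(a)e^{\eta g_m(a)} .$$
Then $W_m=(1+\theta)e^{\phi_m}W_{m-1}$, and for $a<m$,
$$\ln\frac{p_m(a)}{p_{m-1}(a)}\le\eta g_m(a)-\phi_m\le\eta\rho\le\frac1{20}.\tag{1}$$

*Rounds.* A phase is divided into consecutive rounds. In a round that starts at time $s$, let $\overline p_m(a)$ and $\underline p_m(a)$ be the maximum and minimum of $p_s(a),\dots,p_m(a)$. A point $(a,x)$ is *swept* by time $m$ if $\underline p_m(a)\le x\le\overline p_m(a)$. The total swept length is
$$A_m\triangleq\sum_a\big(\overline p_m(a)-\underline p_m(a)\big).$$
The round ends at the first $t>s$ such that $A_t\ge1/2$, or $q$ divides $t$, or $t=N$. It is *full* if $A_t\ge1/2$. At most $\lceil N/q\rceil\le k$ rounds in the whole game are not full.

*Leaders and the challenger.* Each round draws fresh independent variables: a standard exponential $Z_a$ for every fund, and $U$ uniform on $[0,1/2]$. The *leader* at time $m$ is the fund maximizing $p_m(a)/Z_a$.

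As new intervals are swept, lay them end to end on $[0,\infty)$, ordered by time and then by fund. If $U$ is first covered at a time $u<t$, the fund $a$ whose interval covers it *enters* as the *challenger*. The challenger is *cashed* at the first $v\in(u,t]$ with $p_v(a)\ge e^{1/20}p_u(a)$, if there is one.

The *basket* consists of all leaders seen so far in the round, together with the challenger once it has entered.

> **Algorithm 1: SEPE**
>
> 1. For $j=0,\dots,J-1$, reset the weights and play rounds at rate $\eta_j$ until $Q$ of them have been full.
> 2. In a round from $s$ to $t$, divide all wealth equally among the funds in the basket at time $s$. Do so again at each time before $t$ at which a fund leads for the first time in the round, the challenger enters, or the challenger is cashed. In between, each account follows its fund.
> 3. If all $J$ phases are completed, finish with the strategy of Lemma 2.
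> 4. If more than $50(JQ+k)$ divisions are ever called for, stop trading.

**Theoretical guarantee**

**Theorem 2.** *For $k\ge1$ and $1\le r\le D$, SEPE has expected regret $O(rH+k\ln l)$ on every input. In every run it declares $O\big(H\ln(2+kD/(rH))\big)$ emergencies.*

*Proof.* We first replace paths by sequences of funds. We then analyze one round, sum over the phases, and finally account for rule 4, which is ignored until then. The weights, rounds and phases depend only on the input, so they are deterministic throughout.

**From paths to funds** A *plan* is a sequence $a_1,\dots,a_N$ with $a_1=0$ and $a_{m+1}\in\{a_m,m\}$ that changes at most $k$ times.

**Lemma 1.** *For every path there is a plan such that, at every time $m$, the log-wealth of the path is at most*
$$\sum_{u\le m}g_u(a_u)+k\rho+(k+1)\ln(rl).$$

*Proof.* Let $\tau_m$ be the path's last selected day up to day $(m-1)r$, or $0$ if there is none. Let $i_m$ be its long-term expert in the period starting at $\tau_m$, and put $a_m=\lceil\tau_m/r\rceil$. If $\tau_{m+1}\ne\tau_m$, then $a_{m+1}=m$, so this is a plan.

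In step $m$ the path has the same return as $(\tau_m,i_m)$, unless the step contains a selected day. There are at most $k$ such steps, each accounting for at most $\rho$.

Each of the at most $k+1$ maximal stretches of constant $a_m$ starts at that fund's birth, and $(\tau_m,i_m)$ is constant along it. Over any initial part of the stretch, the fund trails this elementary strategy by at most $\ln(rl)$. ∎

**Lemma 2.** *Starting at any time, a strategy with no emergencies can trail the remaining log-return of every path by at most*
$$(k+1)D(2\sigma+\kappa)+(k+1)\ln l+H.$$

*Proof.* If $kd>T$, then $T=kD$ and it suffices not to trade.

Otherwise, wait for the next calendar day. Then divide the wealth equally among all sequences of long-term experts with at most $k$ changes. Since $k\le\lceil T/d\rceil\le N$, there are at most $l^{k+1}e^H$ such sequences. One of them holds the same portfolio as the path after every calendar trade. It matches the path's return in every calendar period without a selected day. Each of the at most $k$ other periods, and the initial wait, accounts for at most $d(2\sigma+\kappa)$. ∎

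**The gain in one round** Fix a round from $s$ to $t$. Let $\Lambda$ be the number of distinct leaders at times $s,\dots,t-1$. The round has at most $\Lambda+2$ divisions, and its basket has at most $\Lambda+1$ funds.

**Lemma 3.** *For $x\ge0$, $\mathbb P(\Lambda>x)\le2e^{-x/8}$. Consequently, $\mathbb E(\Lambda+2)^2\le400$ and $\mathbb Ee^{\Lambda/16}\le3$.*

*Proof.* Write $\overline p,\underline p$ for the values at time $t-1$. Since $A_{t-1}<1/2$, we have $\sum\underline p\ge1/2$ and $\sum\overline p\le3/2$. Hence $\xi\triangleq\min_bZ_b/\underline p(b)$ is exponential with rate at least $1/2$. If $a$ leads at a time $m<t$, then
$$Z_a/\overline p(a)\le Z_a/p_m(a)=\min_bZ_b/p_m(b)\le\xi .$$

We have $\xi>x/4$ with probability at most $e^{-x/8}$. Otherwise $\Lambda$ is at most the number of funds with $Z_a\le x\overline p(a)/4$. That number is a sum of independent indicators with mean at most $3x/8$. By Chernoff's bound, it exceeds $x$ with probability at most $e^{3(e-1)x/8-x}\le e^{-x/8}$. Integrating the tail gives the two moment bounds. ∎

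**Lemma 4.** *In a full round, a challenger enters and is cashed with probability at least $1/5$.*

*Proof.* Now write $\overline p,\underline p$ for the values at time $t$, and let $\beta=e^{-1/10}\ge0.9$. Discard the points swept at time $s$, which have length zero. Discard also those swept at the birth of a fund during the round, which have length at most $q\theta=1/40$.

Every remaining swept point $(a,x)$ is first swept at a time $u>\max\{s,a\}$, and satisfies
$$p_u(a)\le e^{1/20}x.$$
Indeed, if it is reached from above, then $p_u(a)\le x$. If it is reached from below, then $p_{u-1}(a)<x$ and (1) applies.

Call the point *good* if $x\le\beta\max_{u\le v\le t}p_v(a)$. In that case some $v>u$ has $p_v(a)\ge e^{1/20}p_u(a)$. In particular $u<t$, so the point is laid down inside $[0,A_{t-1}]\subset[0,1/2]$. If $U$ falls on it, the challenger is cashed. It remains to show that the good points have length at least $1/10$.

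Apart from discarded points, both of the following families are good.

* Points with $p_s(a)<x\le\beta\overline p(a)$. The weight stays below $x$ before time $u$, so it attains its maximum at or after $u$. This family has length at least $\beta\sum\overline p-1$.
* Points with $\underline p(a)<x\le\beta p_t(a)$, for which we take $v=t$. This family has length at least $\beta-\sum\underline p$.

The two lower bounds add up to
$$\beta A_t-(1-\beta)\Big(1+\sum\underline p\Big)\ge0.45-0.2=\tfrac14 .$$
One family therefore has length at least $1/8$, and $1/8-1/40=1/10$. ∎

**Lemma 5.** *The expected log-return of SEPE in the round is at least*
$$\frac1\eta\sum_{m=s+1}^t\phi_m+\frac{\mathbf 1\{\text{the round is full}\}}{100\,\eta}-400\rho .$$

*Proof.* The divisions cut the round into holding intervals. By (F1) and (F2), the log-return on an interval $(m_0,m_1]$, including the division at $m_0$, is at least
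$$\sum_{m_0<m\le m_1}g_m(a)-\kappa-\ln(\Lambda+1)\tag{2}$$
for every fund $a$ in the basket at time $m_0$.

Define
$$M_m\triangleq\max_{a\le m}\ln\frac{w_m(a)}{Z_a},\qquad M'_m\triangleq\max_{a<m}\ln\frac{w_m(a)}{Z_a},\qquad\Gamma_m\triangleq M'_m-M_{m-1}.$$
The variables $e^{-M_{m-1}}$ and $e^{-M'_m}$ are exponential with rates $W_{m-1}$ and $e^{\phi_m}W_{m-1}$. Hence $\mathbb E\Gamma_m=\phi_m$.

No newborn fund leads at a time strictly between $m_0$ and $m_1$, since that would trigger a division. So $M_m=M'_m$ at those times, and the $\Gamma_m$ telescope. Let $a$ be the leader at time $m_1-1$. It is in the basket at time $m_0$, and
$$M'_{m_1}\le\ln\frac{w_{m_1}(a)}{Z_a}+\eta\rho,\qquad M_{m_0}\ge\ln\frac{w_{m_0}(a)}{Z_a}.$$
Subtracting gives
$$\eta\sum_{m_0<m\le m_1}g_m(a)\ge\sum_{m_0<m\le m_1}\Gamma_m-\eta\rho.\tag{3}$$

If a challenger $a'$ enters at $u$ and is cashed at $v$, put $I=(u,v]$. Otherwise put $I=\emptyset$. In the first case $I$ is a union of holding intervals, and (1) gives
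$$\eta\sum_{m\in I}g_m(a')\ge\sum_{m\in I}\phi_m+\frac1{20}.\tag{4}$$

Apply (2) with the challenger inside $I$, and with the fund from (3) outside $I$. Each interval loses at most $\rho+\kappa+\ln(\Lambda+1)\le\rho(\Lambda+2)$. So the log-return of the round is at least
$$\frac1\eta\Big(\sum_{m\in(s,t]\setminus I}\Gamma_m+\sum_{m\in I}\phi_m+\frac{\mathbf 1\{I\ne\emptyset\}}{20}\Big)-\rho(\Lambda+2)^2 .$$
The set $I$ depends only on $U$, and the $\Gamma_m$ depend only on the $Z_a$. Take expectations and use Lemmas 3 and 4. ∎

**Regret bound over the phases** Fix the plan that Lemma 1 assigns to the best path. Consider a phase with rate $\eta$ that runs from time $m_*$ to time $m^*$. Each change of the plan costs at most a factor $\theta$ in weight, so
$$W_{m^*}\ge\theta^k\exp\Big(\eta\sum_{m_*<m\le m^*}g_m(a_m)\Big).$$
Also $W_{m_*}\le N$. With sums taken over the phase, we get
$$\sum\phi_m\ge\eta\sum g_m(a_m)-\Big(\ln N+k\ln\frac1\theta+N\theta\Big)\ge\eta\sum g_m(a_m)-6H.\tag{5}$$

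Let $\Delta_j$ be SEPE's expected log-return in phase $j$ minus the plan's. Let $k_j$ be the number of rounds in that phase that are not full, so $\sum_jk_j\le k$. Since $400\rho\le1/(200\eta_j)$, a full round has a net surplus of at least $1/(200\eta_j)$ in Lemma 5. Together with (5), this shows that every phase satisfies
$$\Delta_j\ge-\frac{6H}{\eta_j}-400\rho k_j,$$
and that a completed phase satisfies
$$\Delta_j\ge\frac{Q}{200\eta_j}-\frac{6H}{\eta_j}-400\rho k_j\ge\frac{6H}{\eta_{j+1}}-400\rho k_j .$$
Thus each completed phase pays for the possible deficit of the next.

If the game ends during a phase, then
$$\sum_j\Delta_j\ge-6H/\eta_0-400\rho k=-O(rH).$$
If all $J$ phases are completed, then $\sum_j\Delta_j\ge6H/\eta_J-400\rho k$. The choice of $J$ gives $6H/\eta_J\ge(k+1)D(2\sigma+\kappa)$, which covers the first term in Lemma 2. In both cases, Lemma 1 bounds the expected regret by $O(rH+k\ln l)$.

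**The number of emergencies** Only divisions can be emergencies, so rule 4 limits their number to $50P$, where $P\triangleq JQ+k$. This is the claimed bound.

There are at most $P$ rounds, and their variables $\Lambda$ are independent. By Lemma 3, rule 4 is invoked with probability at most
$$\mathbb P\Big(\sum\Lambda>48P\Big)\le3^Pe^{-3P}\le e^{-H}\le1/N .$$
Invoking it changes the final log-wealth by at most $2N\rho$. It therefore adds at most $2\rho$ to the expected regret, which completes the proof of Theorem 2. ∎

**Computational complexity** On day $t$ of a phase, SEPE updates at most $l(t+1)$ elementary strategies and $t+1$ weights. As for LSPE, the work per day is linear in $t$. In the strategy of Lemma 2, accounts with the same current expert and the same number of past changes can be merged, leaving $l(k+1)$ accounts.

**Choosing $r$** We now prove the upper bounds of Theorem 1. Write $H_r$ for $H$, and let the regret bound of Theorem 2 be $C_1(rH_r+k\ln l)$ with $C_1\ge1$. Choose the largest integer $r\le D$ with $rH_r\le R/(2C_1)$. For $C\ge2C_1$, the value $r=1$ qualifies and the regret is at most $R$.

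Since $rk\le R\le ckD$, we have $r+1\le D$ for small $c$. Maximality then gives
$$2rH_r\ge(r+1)H_{r+1}>R/(2C_1),$$
so $rH_r=\Theta(R)$. It follows that $N/k=O(T/R)\cdot\ln(eN/k)$, and hence $H_r=O(k\ln(T/R))$. Theorem 2 now gives the upper bound on $K_{\rm rand}(R)$.

For $K_{\rm det}(R)$, divide the wealth equally among all plans, of which there are at most $e^H$. By Lemma 1, the regret is at most
$$H+(k+1)\kappa+k\rho+(k+1)\ln(rl)=O\big(kr+k\ln(elT/k)\big).$$
This is at most $R$ for a suitable $r=\Theta(R/k)$. There are then at most $N=O(kT/R)$ emergencies.

## 5 Lower Bounds

The next result completes the proof of Theorem 1. Part (a) applies even if the budget is only required to hold in expectation.

**Theorem 3.** *Let $2\le k\le T$, with $c$ sufficiently small and $C$ sufficiently large. In (a) and (b), let $k\le R\le ckD$ and suppose that the learner has expected regret at most $R$ on every input.*

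*(a) On some input, the learner declares $\Omega\big(k\ln(T/R)\ln(kD/R)\big)$ emergencies in expectation.*

*(b) If the learner is deterministic, or draws its possible emergency days before the game, it needs $\Omega(kT/R)$ of them.*

*(c) If $D\ge C\ln(eT/k)$, every learner has expected regret $\Omega(k\ln(T/k))$ on some input, however often it trades.*

*Proof.* All three parts use one family of markets. Put $k'\triangleq\lfloor k/2\rfloor$.

**The markets** Every stock except stock 2 has a constant price. The log-price of stock 2 rises by $\sigma$ on *rally days* and falls by $\sigma$ on all other days.

A *slot of height $h$* consists of $3h$ consecutive days, none of which is a calendar day except possibly the first. If $3h\le d$, any $6h$ consecutive days contain such a slot. We use disjoint slots. Each has one rally of between $0$ and $h$ consecutive days, starting on its day $h+1$, and there are no other rally days. A rally of length $h$ is *complete*.

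The long-term experts always propose stock 1. The short-term expert proposes stock 2 on day $h+1$ of each slot, and stock 1 otherwise. We always take $h\ge4\kappa/\sigma$. With two emergencies, a path then gains at least $\sigma h-2\kappa\ge\sigma h/2$ from a complete rally.

To bound the learner's final wealth $V$, cut the game at its emergencies and at all calendar days. In each piece, its log-return is at most the positive part of the change in the log-price of stock 2. That change is nonpositive over any initial part of a slot, and negative outside slots. So a piece can gain only from the slot in which it starts, and only if it starts after that slot's first day. Such a piece starts with an emergency. Therefore
$$\ln V\le\sigma\sum_{t\text{ emergency}}Y_t,\tag{6}$$
where $Y_t$ counts the rally days that lie both in the piece starting at $t$ and in the slot containing $t$. If there is no such slot, $Y_t=0$.

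In a *random slot* with parameter $\lambda$, the rally starts, and continues each day, with probability $\lambda$, up to length $h$. All these choices are independent. Whatever the learner knows when it trades on day $t$ of the slot,
$$\mathbb E[Y_t\mid\text{past}]\le\lambda/(1-\lambda).\tag{7}$$

A *stage* consists of $k'$ groups of $\lceil\lambda^{-h}\rceil$ random slots, and fits into $6hk'\lceil\lambda^{-h}\rceil$ days. Each group contains a complete rally with probability at least $1-1/e>1/2$. So if the market contains a stage of height $h$, the best path has expected log-wealth at least
$$k'\sigma h/4.\tag{8}$$

**Randomized learners** Set
$$h_1=\Big\lceil\frac{8R}{\sigma k'}+\frac{4\kappa}\sigma\Big\rceil,\qquad L=\frac13\ln\frac TR,\qquad J'=\Big\lfloor\frac13\log_2\frac{kD}R\Big\rfloor .$$
For $j=1,\dots,J'$, let stage $j$ have height $h_j=2^{j-1}h_1$ and parameter $\lambda_j=e^{-L/h_j}$. Then $\lambda_j/(1-\lambda_j)\le h_j/L$.

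Since $h_1=O(R/k)$, the largest height is $O\big(D(R/(kD))^{2/3}\big)$. The total length of the stages is $O(kh_12^{J'}e^L)=O\big(T(R/T)^{1/3}\big)$. For small $c$, these are at most $d/3$ and $T$ respectively, so the stages can be placed one after another.

Let $\mathcal M_j$ be the random market in which all rallies after stage $j$ are suppressed. Let $K_i$ be the expected number of emergencies during stage $i$ in $\mathcal M_{J'}$. The learner is online, so this number is the same in every $\mathcal M_j$ with $j\ge i$. Applying (6), (7) and (8) to $\mathcal M_j$ gives
$$R\ge\frac{k'\sigma h_j}4-\frac\sigma L\sum_{i\le j}h_iK_i .$$
Since $R\le k'\sigma h_j/8$, it follows that
$$\sum_{i\le j}2^{i-j}K_i\ge\frac{k'L}8\qquad\text{for every }j\le J'.$$
Summing over $j$ yields $\sum_iK_i\ge k'LJ'/16$, which proves (a).

**Deterministic and prescheduled learners** Use $k'$ groups of $\nu=\lfloor T/(6h_1k')\rfloor$ slots of height $h_1$. For small $c$, we have $\nu\ge2$ and $k'\nu=\Omega(kT/R)$.

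Against a deterministic learner, let a rally start or continue on day $t$ exactly when the learner has declared no emergency in that slot up to and including day $t$, subject to the length limit. This defines a fixed input on which every $Y_t$ is zero. If the learner declares at most $k'\nu/2$ emergencies, at least $k'$ rallies are complete. Its regret is then at least $k'\sigma h_1/2>R$.

Against a learner that draws its days in advance, place a complete rally in one uniformly random slot of each group, and no rally elsewhere. If it draws $K$ days in expectation, (6) gives $\mathbb E\ln V\le\sigma h_1K/\nu$. For $K\le k'\nu/4$, the expected regret is at least $k'\sigma h_1/4>R$. This proves (b).

**Unlimited emergencies** Use a single stage with
$$\lambda=\frac1{1+e^\sigma},\qquad h=\Big\lfloor\frac{\ln(T/k)}{2\ln(1/\lambda)}\Big\rfloor .$$
Here $\lambda^{-h}\le\sqrt{T/k}$, and the hypothesis of (c) implies $T/k\ge C$. So for large $C$ we have $\max\{1,4\kappa/\sigma\}\le h\le d/3$, and the stage fits into $T$ days.

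Since $\lambda e^\sigma+(1-\lambda)e^{-\sigma}=1$, every relative price has conditional mean at most one. Hence $\mathbb E\ln V\le\ln\mathbb EV\le0$ for every learner, and (8) proves (c). ∎

## 6 Conclusions

A learner can be almost as diluted as the transition paths it competes with. At logarithmic regret, each emergency of the benchmark costs the learner about $\ln(T/k)\ln D$ emergencies of its own. The first factor reflects the number of false alarms in which a real one can hide. The second is the number of scales on which alarms can occur. Both randomization and reaction to prices are necessary for this saving.

Our guarantee concerns expected regret, assumes that $k$ and $T$ are known, and has large constants. We make no empirical claim. It remains open whether one learner with a given budget can be optimal for all $k$ at once, and how the tradeoff depends on $\sigma$ and $\gamma$ when they are small.
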